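# Minimax Rates for Minimum Bayes Risk Decoding with BLEU

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum Bayes Risk (MBR) decoding with $n$ sampled references has regret $O(n^{-1/2})$ against the best candidate when the utility is a bounded kernel, however large the output space is. We show that this guarantee does not extend to sentence BLEU. When sentence length, vocabulary and candidate set are unrestricted, the minimax regret for BLEU of any fixed order $N\ge2$ is $\Theta((\log n/n)^{1/N})$. For standard BLEU-4 and at most $K$ fixed candidates of length at most $L$, over an unrestricted vocabulary, it is
$$\Theta\Big(\min\Big\{\Big(\frac{\log n}{n}\Big)^{1/4},\ \frac{L^{1/4}\sqrt{\log L}}{\sqrt n},\ \frac{(\log K\log\log K)^{1/4}}{\sqrt n}\Big\}\Big)$$
once $n$, $L$ and $K$ exceed a constant. The lower bound holds for every decoder, with or without add-one smoothing, and MBR decoding attains it. The upper bound rests on a contraction inequality for the square root that loses no logarithmic factor.

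## 1 Introduction

Minimum Bayes Risk (MBR) decoding returns the candidate with the highest average utility against references drawn from a model. BLEU (Papineni et al., 2002) has served as a utility since the method was introduced to machine translation (Kumar and Byrne, 2004; Ehling et al., 2007). It has also been the target of decoders over lattices and forests, which contain exponentially many candidates (Tromble et al., 2008; DeNero et al., 2009).

Ichihara et al. (2025) bound the sampling error of MBR decoding by $O(n^{-1/2})$, independently of the size of the output space, for inner-product and kernel utilities. They leave open lower bounds, other utilities, and the possible benefit of autoregressive structure. For BLEU, the best bound we know of is the generic $O(\sqrt{\log K/n})$ for $K$ candidates. We determine the exact order.

> **Theorem (Minimax Rate for BLEU; Informal).** With no restriction on length, vocabulary or candidates, the best worst-case regret achievable for BLEU-4 from $n$ references has order $(\log n/n)^{1/4}$. If candidates have length at most a large enough $L$, this rate lasts until $n\approx L\log L$. After that, the order is $L^{1/4}\sqrt{\log L/n}$. MBR decoding is optimal up to a constant in both ranges.

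Our contributions are the following.

- We prove matching bounds in the number of references, the length and the number of candidates, for every order $N\ge2$ (Theorem 1).
- We prove that square roots of overlaps obey the same Gaussian width bound as the overlaps themselves (Lemma 2).
- We extend the result to finite training data (Corollary 1). We also show that seeing next-token distributions along $n$ chosen sentences does not improve the worst-case rate (Corollary 2).

## 2 Background and Notations

The input is fixed and omitted from the notation. Fix an integer $N\ge2$ and a countably infinite vocabulary. Let $\mathcal Y$ be the set of strings of length at least $N$, and let $\mathcal Y_L$ contain those of length at most $L$. Logarithms are natural. The letters $c,C$ denote positive constants that depend at most on $N$ and may change between lines.

### 2.1 MBR Decoding

Let $x_1,\dots,x_n$ be independent references from a distribution $P$ on $\mathcal Y$. For a utility $u$, put
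$$u_P(y)=\mathbb E_{x\sim P}\,u(y,x),\qquad \hat u(y)=\frac1n\sum_{i=1}^n u(y,x_i).$$
Given a candidate set $\mathcal H\subseteq\mathcal Y$, MBR decoding returns a maximizer of $\hat u$ over $\mathcal H$.

### 2.2 Sentence BLEU

For $1\le k\le N$, let $A_k(y)$ be the set of pairs $(z,j)$ such that the $k$-gram $z$ occurs at least $j\ge1$ times in $y$. Then $|A_k(y)\cap A_k(x)|$ is the clipped match count.

Add-one smoothing at an order $k\ge2$ (Lin and Och, 2004) amounts to adding one common element to all the sets $A_k(\cdot)$. We allow it at any fixed subset of these orders. In every case,
$$|y|/N\le |A_k(y)|\le |y|.\tag{1}$$
Throughout, the utility is
$$u(y,x)=\mathrm{BP}(y,x)\prod_{k=1}^N p_k(y,x)^{1/N},\qquad p_k(y,x)=\frac{|A_k(y)\cap A_k(x)|}{|A_k(y)|}.$$
The brevity penalty satisfies
$$\mathrm{BP}(y,x)=\min\{1,e^{1-|x|/|y|}\}\le\min\{1,|y|/|x|\}.\tag{2}$$

## 3 Analysis of MBR Decoding with BLEU

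### 3.1 Problem Setting

A *decoder* is any randomized map from the references to a string $\hat y\in\mathcal Y$. It may output a string outside $\mathcal H$. Define
$$\mathrm{Regret}_n=\sup_{y\in\mathcal H}u_P(y)-u_P(\hat y),\qquad 
\mathcal R(n,L,K)=\sup_{\substack{\mathcal H\subseteq\mathcal Y_L\\ 1\le|\mathcal H|\le K}}\ \inf_{\hat y}\ \sup_P\ \mathbb E[\mathrm{Regret}_n].$$
Both $L$ and $K$ may be infinite.

For $\mathcal H=\mathcal Y$, this is the regret of Ichihara et al. (2025) when the model equals the human distribution. Their Monte Carlo decoder searches only among the references, and our lower bounds cover it. Our upper bounds concern maximization over the set $\mathcal H$ against which regret is measured.

Let $m=m(n,L,K)$ be the largest real number with
$$m\le L,\qquad m\log m\le\min\{n,\log K\},$$
and put
$$\varepsilon(n,L,K)=m^{1/2-1/N}\sqrt{\frac{\log m}{n}}.$$

### 3.2 The Analysis of $\mathrm{Regret}_n$

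**Lower bounds.** An output can match a $1/m$ fraction of the $N$-grams of each of $m$ references while keeping its other precisions constant. It then scores about $m^{-1/N}$ on all of them, but a decoder cannot build it without seeing those references. This already gives an explicit example.

> **Proposition 1 (An Explicit Example).** Let $u$ be unsmoothed BLEU-4 and $\mathcal H=\mathcal Y$. For every $n\ge1$ and every decoder, some distribution on strings of length $64n+3$ gives $\mathbb E[\mathrm{Regret}_n]\ge\frac15n^{-1/4}$.

The proof is in Appendix C. The sharp bound needs a finer construction, in which the useful tokens are hidden among many others of comparable frequency.

> **Lemma 1 (Lower Bound for Every Decoder).** There is $m_0=m_0(N)$ with the following property. For real $m\ge m_0$ and $n\ge m\log m$, there are a set $\mathcal H_0\subseteq\mathcal Y_m$ with $|\mathcal H_0|\le m^m$ and a finite family of distributions on $\mathcal Y_m$, together using at most $m^2$ tokens, such that every decoder satisfies
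> $$\mathbb E[\mathrm{Regret}_n]\ge c\,m^{1/2-1/N}\sqrt{\log m/n}$$
> against $\mathcal H_0$, on average over the family.

The proof is in Appendix D.

**Upper bounds.** Let $g_1,\dots,g_n$ be independent standard Gaussians. The usual contraction principle does not apply to roots of precisions, because roots are not Lipschitz at zero. The next lemma replaces it.

> **Lemma 2 (Square-Root Contraction).** Let $X_1,\dots,X_n$ be subsets of a finite set $\Omega$, and let $\mu$ be a distribution on $\Omega$. Let $\mathcal W$ be a finite set of distributions $w$ on $\Omega$ with $\mathrm{KL}(w\|\mu)\le\Lambda$. Then, for an absolute constant $C$,
> $$\mathbb E\max_{w\in\mathcal W}\sum_{i=1}^n g_i\sqrt{w(X_i)}\le C\sqrt{n\Lambda}.$$

The proof is in Appendix E. Without the square roots, this bound is classical. With them, bounding each dyadic range of $w(X_i)$ separately loses a logarithm. Avoiding this loss matters most at $N=2$, where all ranges contribute equally.

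For $m\ge2$, define a truncated utility by
$$\phi(p)=\min\{m^{1-1/N}p,\ p^{1/N},\ 1\},\qquad u^{(m)}=\mathrm{BP}\cdot\prod_{k=1}^N\phi(p_k).$$
It differs from $u$ only if some precision lies in $(0,1/m)$. Hence
$$0\le u-u^{(m)}\le m^{-1/N},\qquad\text{and}\qquad u(y,\cdot)=u^{(m)}(y,\cdot)\ \text{ if }|y|\le m.\tag{3}$$

> **Lemma 3 (Width of Truncated BLEU).** For all $m\ge2$ and all $x_1,\dots,x_n\in\mathcal Y$,
> $$\mathbb E\sup_{y\in\mathcal Y}\sum_{i=1}^n g_i\,u^{(m)}(y,x_i)\le C\,m^{1/2-1/N}\sqrt{n\log m}.$$

The proof is in Appendix F. Neither the lengths nor the vocabulary enter this bound.

**The minimax rate.** Lemmas 1 and 3 give the main result.

> **Theorem 1 (Minimax Regret for BLEU).** Let $N\ge2$ and $m(n,L,K)\ge m_0(N)$. Then
> $$c\,\varepsilon(n,L,K)\le\mathcal R(n,L,K)\le C\,\varepsilon(n,L,K).$$
> MBR decoding satisfies the upper bound for every $P$ and every $\mathcal H\subseteq\mathcal Y_L$ with $|\mathcal H|\le K$. If $K=\infty$, the lower bound holds for $\mathcal H=\mathcal Y_L$.

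The proof is in Appendix G. Considering which constraint on $m$ is active gives
$$\varepsilon(n,L,K)\asymp\min\Big\{\Big(\frac{\log n}{n}\Big)^{1/N},\ \frac{L^{1/2-1/N}\sqrt{\log L}}{\sqrt n},\ \frac{(\log K)^{1/2-1/N}(\log\log K)^{1/N}}{\sqrt n}\Big\}.$$
In particular, no order $N\ge2$ admits an $O(n^{-1/2})$ guarantee that is uniform over output spaces.

### 3.3 On the Effect of the Training Dataset Size

Ichihara et al. (2025) also let the model be the empirical distribution of a dataset $D$ of independent human references. The decoder sees $n$ model samples, and regret is measured under the human distribution.

> **Corollary 1 (Finite Training Data).** In this setting, suppose that $m(\min\{n,|D|\},L,K)\ge m_0$. Then the minimax regret has order $\varepsilon(n,L,K)+\varepsilon(|D|,L,K)$, and MBR decoding attains it.

The proofs of all corollaries are in Appendix H.

### 3.4 Extended Analysis

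**Access to model probabilities.** A *path query* submits a string and receives the full next-token distribution of $P$ after each of its prefixes of positive probability. Queries may be adaptive and may be built token by token. One query therefore covers one sentence produced by temperature or truncation sampling, together with its probability.

> **Corollary 2 (Autoregressive Access).** Over an unrestricted vocabulary, the lower bound of Theorem 1 also holds for decoders that make $n$ path queries in place of receiving $n$ samples.

**Kernel surrogates.** Ichihara et al. (2025) suggest replacing a general utility by a kernel approximation. For BLEU, accurate approximations must have large norm, even if they may be asymmetric.

> **Corollary 3 (Cost of an Inner-Product Surrogate).** Let $\alpha,\alpha'$ map $\mathcal Y$ into a Hilbert space, with $\|\alpha\|\le1$ and $\|\alpha'\|\le B$. Suppose that $|u(y,x)-\langle\alpha(y),\alpha'(x)\rangle|\le\eta$ for all $x,y\in\mathcal Y$. If $\eta>0$ is small enough in terms of $N$, then $B\ge c\,\eta^{1-N/2}\sqrt{\log(1/\eta)}$.

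## 4 Performance Comparison

The table compares Theorem 1 for BLEU-4 with Hoeffding's inequality and a union bound. In the second row the vocabulary has finite size $V\ge L^2$, which is enough for Lemma 1.

| Setting | Union bound | Minimax order |
|---|---|---|
| $K$ candidates, $n\ge\log K$ | $\sqrt{\log K/n}$ | $(\log K\log\log K)^{1/4}/\sqrt n$ |
| All strings of length at most $L$, $n\ge L\log L$ | $\sqrt{L\log V/n}$ | $L^{1/4}\sqrt{\log L/n}$ |
| Unrestricted | no bound | $(\log n/n)^{1/4}$ |

Ichihara et al. (2025) find that their MBR bound is eventually smaller than their $O(n^{-1/2})$ bound for maximum-a-posteriori decoding, each measured in its own objective. For BLEU in the unrestricted setting, the worst-case comparison goes the other way.

## 5 Conclusions

We determined the minimax regret of decoding for sentence BLEU of every order $N\ge2$, up to constants, over an unrestricted vocabulary. MBR decoding is rate-optimal. However, a guarantee of order $n^{-1/2}$ must depend on the output space, and for BLEU-4 the optimal factor in terms of length alone is $L^{1/4}\sqrt{\log L}$.

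## 6 Limitations

**Assumptions.** The lower bounds are worst-case statements and use artificial distributions. The rate $(\log n/n)^{1/N}$ needs lengths of order at least $n/\log n$, and the construction uses a growing vocabulary. Corollary 2 uses far more tokens than Lemma 1. Apart from Proposition 1, the constants are too loose to give numerical predictions.

**Aspects not considered.** The upper bounds compare with the best candidate. They do not say that a sampled list contains a good one, and they ignore the cost of search. We do not treat corpus-level BLEU or smoothing methods other than add-one.

## References

- A. Asadi, E. Abbe, and S. Verdú. 2018. Chaining mutual information and tightening generalization bounds. *NeurIPS*.
- W. Bialek, I. Nemenman, and N. Tishby. 2001. Predictability, complexity, and learning. *Neural Computation* 13.
- S. Boucheron, G. Lugosi, and P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.
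- J. DeNero, D. Chiang, and K. Knight. 2009. Fast consensus decoding over translation forests. *ACL*.
- N. Ehling, R. Zens, and H. Ney. 2007. Minimum Bayes risk decoding for BLEU. *ACL*.
- Y. Ichihara, Y. Jinnai, K. Ariu, T. Morimura, and E. Uchibe. 2025. Theoretical guarantees for minimum Bayes risk decoding. arXiv:2502.12685.
- H. Kamigaito, H. Deguchi, Y. Sakai, K. Hayashi, and T. Watanabe. 2024. Theoretical aspects of bias and diversity in minimum Bayes risk decoding. arXiv:2410.15021.
- S. Kumar and W. Byrne. 2004. Minimum Bayes-risk decoding for statistical machine translation. *HLT-NAACL*.
- M. Ledoux and M. Talagrand. 1991. *Probability in Banach Spaces*. Springer.
- C.-Y. Lin and F. J. Och. 2004. ORANGE: a method for evaluating automatic evaluation metrics for machine translation. *COLING*.
- J. Liu. 2025. Simple and sharp generalization bounds via lifting. arXiv:2508.18682.
- K. Papineni, S. Roukos, T. Ward, and W.-J. Zhu. 2002. BLEU: a method for automatic evaluation of machine translation. *ACL*.
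- G. Pisier. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- A. Rakhlin, K. Sridharan, and A. Tsybakov. 2017. Empirical entropy, minimax regret and minimax risk. *Bernoulli* 23.
- D. Russo and J. Zou. 2016. Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- R. S. Soetedjo, Y. Sakai, H. Kamigaito, K. Hayashi, and T. Watanabe. 2026. Overfitting mitigation via singular value decomposition in minimum Bayes risk decoding. arXiv:2609.01135.
- R. Tromble, S. Kumar, F. Och, and W. Macherey. 2008. Lattice minimum Bayes-risk decoding for statistical machine translation. *EMNLP*.

## Appendix A. Related Works

**Analysis of MBR decoding.** The closest work is Ichihara et al. (2025), from which we take the regret formulation and the training-data model. Kamigaito et al. (2024) decompose the estimation error into bias and diversity. Soetedjo et al. (2026) vary the number of references experimentally for a fixed number of candidates, with BLEU among the utilities. We know of no earlier minimax rate for BLEU.

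**Empirical processes.** Rates slower than $n^{-1/2}$ for large function classes are well known (see Rakhlin et al., 2017), as is the use of a random planted set in lower bounds. The Lipschitz contraction principle is in Ledoux and Talagrand (1991).

The proof of Lemma 2 draws on Maurey's approximation of mixtures by samples (Pisier, 1981), information bounds on selection bias (Russo and Zou, 2016), and their chained form (Asadi et al., 2018). Resampling from a posterior to control information also appears in Liu (2025). The information shared by two batches is the predictive information of Bialek et al. (2001). Our proof uses the fact that this quantity telescopes across scales.

## Appendix B. Useful Lemmas

The following facts are standard; see Boucheron et al. (2013) and Ledoux and Talagrand (1991). For bounded functions $f_1,\dots,f_n$ on a countable set, write $\mathcal G(f)=\mathbb E\sup_y\sum_ig_if_i(y)$.

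**(B1) Sudakov–Fernique.** If centered Gaussian processes satisfy $\mathbb E(U_y-U_{y'})^2\le\mathbb E(V_y-V_{y'})^2$ for all $y,y'$, then $\mathbb E\sup U\le\mathbb E\sup V$. In particular, suppose that $|f_i(y)-f_i(y')|\le\sum_{l=1}^d|f^l_i(y)-f^l_i(y')|$ for all $i,y,y'$. Then $\mathcal G(f)\le\sqrt d\sum_l\mathcal G(f^l)$.

**(B2) Uniform deviations.** For a countable class of $[0,1]$-valued functions, the expected largest absolute gap between empirical and true means is at most $C(\bar{\mathcal G}+\sqrt n)/n$. Here $\bar{\mathcal G}$ bounds $\mathcal G$ on every sample. For $K$ functions with values in $[0,b]$, the same quantity is at most $b\sqrt{\log(2K)/(2n)}$.

**(B3) Information.** For a standard Gaussian vector $g$ and any square-integrable $V$,
$$\mathbb E\langle g,V\rangle\le\sqrt{2I(g;V)\,\mathbb E\|V\|^2}.$$
This follows from $\mathbb E\|\mathbb E[g\mid V]\|^2\le2I(g;V)$. Also, if $Z_1,\dots,Z_b$ are independent given $U$, then $I(U;Z_1,\dots,Z_b)\le\sum_lI(U;Z_l)$.

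**(B4) Binomials.** Let $Z$ be binomial with mean at most $v$. With probability at least $1-2e^{-z}$, we have $|Z-\mathbb EZ|\le\sqrt{2vz}+2z/3$. Moreover, $\mathbb E|Z-\mathbb EZ|^{2q}\le C(v+v^q)$ for $q=1,2,3$.

## Appendix C. Proof of Proposition 1

Take a token $a$ and a set $T$ of $M=10^8n$ other tokens. Put $\ell=16n$ and $x_t=(aaat)^\ell aaa$. Choose $S=\{t_1,\dots,t_\ell\}$ uniformly among the $\ell$-subsets of $T$, and let $P$ be uniform on $\{x_t:t\in S\}$.

Against each of these references, the string $aaat_1\,aaat_2\cdots aaat_\ell\,aaa$ has $\mathrm{BP}=1$ and precisions at least $3/4$, $1/2$, $1/4$ and $1/\ell$. Its utility is at least $(3/32)^{1/4}\ell^{-1/4}>0.276\,n^{-1/4}$.

The sets $A_4(x_t)$ are disjoint, so every $y$ satisfies $\sum_tp_4(y,x_t)\le1$. By Hölder's inequality, $\sum_{t\in U}u(y,x_t)\le|U|^{3/4}$ for every $U\subseteq T$.

The sample reveals at most $n$ tokens of $S$. Each remaining token belongs to $S$ with posterior probability at most $\ell/M$. Thus every output has posterior expected utility at most
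$$n^{3/4}/\ell+M^{-1/4}=0.0725\,n^{-1/4}.$$
The difference exceeds $\frac15n^{-1/4}$. ∎

## Appendix D. Proof of Lemma 1

**Construction.** Define the constants
$$\lambda=4(48N)^N,\qquad\sigma=6N^3\lambda,\qquad\nu=2\sigma\lambda.$$
Let $\ell$ be the largest multiple of $\lambda$ not exceeding $m/(3\sigma)$. By the choice of $m_0$, we may assume that $\ell$ exceeds any given constant. Put
$$M=\ell^2/\lambda,\qquad s=\sigma\ell\le M,\qquad\delta=\frac1{24}\sqrt{\frac{\ell\log\ell}{\lambda n}}\le\frac1{24}.$$

Take a set $T$ of $M$ tokens and two further tokens $a,\#$. For $S\subseteq T$ with $|S|=s$, let
$$Q_S(t)=\frac{1+\delta\,\mathbf 1[t\in S]}{M+\delta s}\in\Big[\frac1{2M},\frac2M\Big]\qquad(t\in T).$$
A reference from $P_S$ is
$$x=a^{N-1}\,t_1\,a^{N-1}\,t_2\cdots t_\ell\,a^{N-1},$$
where the *slots* $t_1,\dots,t_\ell$ are independent draws from $Q_S$. Write $u_S=u_{P_S}$.

Let $\mathcal H_0$ consist of all strings over $T\cup\{a,\#\}$ of length between $N$ and $s$. Then $|\mathcal H_0|\le(M+3)^s\le m^m$. Write $R_S(y)=\max_{\mathcal H_0}u_S-u_S(y)$.

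For later use, we allow the brevity penalty to be computed with reference length $r=|x|$ or $r=|x|+1$. In both cases $N\ell\le r\le2N\ell$.

Given an output $y$, call a slot *blank* if its token does not occur in $y$. Let $H$ be the number of nonblank slots.

**Step 1: A good candidate.** Let $y^\circ\in\mathcal H_0$ have the form of a reference, with $\ell$ distinct slot tokens. Then $\mathrm{BP}\ge1/2$. Matches of $a^k$ give $p_k\ge1/(2N)$ for $k<N$.

For this output, $H$ is binomial with mean at least $\lambda/2$. By Chebyshev's inequality, $H\ge\lambda/4$ with probability at least $1/2$. Some token of $y^\circ$ fills two slots with probability at most $\ell\binom\ell2(2/M)^2\le2\lambda^2/\ell\le1/4$.

Hence $p_N\ge(\lambda/4)/(2N\ell)$ with probability at least $1/4$, and
$$u_S(y^\circ)\ge\frac1{16N}\Big(\frac{\lambda}{4\ell}\Big)^{1/N}=3\ell^{-1/N}.\tag{4}$$

**Step 2: Long outputs.** Suppose $|y|>s$. Then $p_1\le2N/\sigma$.

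Each $N$-gram of $x$ contains exactly one slot, so there are at most $1+NH$ matches of order $N$, including smoothing. Since $\mathbb EH\le2\lambda|y|/\ell$, inequality (1) gives $\mathbb Ep_N\le3N^2\lambda/\ell$. By Jensen's inequality,
$$u_S(y)\le\Big(\frac{2N}\sigma\cdot\frac{3N^2\lambda}\ell\Big)^{1/N}=\ell^{-1/N}.$$
By (4), $R_S(y)\ge2\ell^{-1/N}$ for every $S$.

**Step 3: Good short outputs gain from single slots.** Fix $y$ with $|y|\le s$, and let $T_y$ be the set of tokens of $T$ that occur in it.

The utility is a function $F$ of the vector of $N$ match counts. This function is a multiple of a geometric mean, so it is concave and nondecreasing on $\mathbb R_+^N$. The match vector does not depend on which tokens fill the blank slots. Replacing a blank slot by a token of $T_y$ cannot decrease it.

Let $\mathbf b$ be the match vector when all slots are blank. Since $b_N\le1$, (1) and (2) give
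$$F(\mathbf b)\le(|y|/r)^{1/N}(N/|y|)^{1/N}\le\ell^{-1/N}.$$

Let $v_k(t)$ count the $k$-grams $a^i\,t\,a^{k-1-i}$, for $0\le i<k$, that occur in $y$. If one slot holds $t$ and all others are blank, the match vector is $\mathbf b+\mathbf v(t)$. Define
$$\gamma(t)=F(\mathbf b+\mathbf v(t))-F(\mathbf b)\ge0,\qquad\Gamma=\frac\ell M\sum_{t\in T}\gamma(t).$$
These quantities depend on $y$ but not on $S$.

In general, the match vector is at most $\mathbf b+\sum_j\mathbf v(t_j)$. Each $\mathbf v(t)$ has entries in $\{0,\dots,N\}$. Its support is an initial segment of $\{1,\dots,N\}$, because an occurrence of a $k$-gram containing $t$ includes a shorter one containing $t$.

Choose a slot token $t^*$ whose vector has the largest support. Then $\sum_j\mathbf v(t_j)\le NH\,\mathbf v(t^*)$, and concavity gives
$$u(y,x)-F(\mathbf b)\le NH\gamma(t^*)\le NH\sum_j\gamma(t_j).$$
Each slot is nonblank with probability at most $2s/M=\nu/\ell$, so $\mathbb E[H\mid t_j]\le1+\nu$. Taking expectations and using (4),
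$$R_S(y)\ge2\ell^{-1/N}-2N(1+\nu)\Gamma.\tag{5}$$

**Step 4: Gains from tokens outside $S$ can be improved.** Keep $y$ as in Step 3. Since $|T_y|\le|S|$, some permutation of $T$ maps $T_y$ into $S$. Apply it to $y$, and replace all tokens outside $T\cup\{a\}$ by $\#$.

The resulting string $y'$ lies in $\mathcal H_0$. Its utility $u_S(y')$ equals the expected utility of $y$ when every token of $T_y$ has slot probability $(1+\delta)/(M+\delta s)$.

Couple this slot distribution with the original one, independently across slots. A slot is of one of three types:

- it holds the same token of $T_y$ in both references;
- it is blank in both;
- it is blank in the original reference and holds some $t\in T_y\setminus S$ in the new one.

For each such $t$, the third type has probability $\delta/(M+\delta s)\ge\delta/(2M)$. The second type has probability at least $1-\nu/\ell$.

The utility never decreases under this coupling. It increases by $\gamma(t)$ if one slot is of the third type with token $t$ and all others are of the second type. Since $(1-\nu/\ell)^{\ell-1}\ge e^{-2\nu}$,
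$$R_S(y)\ge\frac{e^{-2\nu}\delta}{2}\cdot\frac\ell M\sum_{t\notin S}\gamma(t).\tag{6}$$
Together with Step 2, this also shows that $R_S\ge0$ on all of $\mathcal Y$.

**Step 5: No token can be identified as a member of $S$.** Draw $S$ uniformly. Let $Z_t$ count the occurrences of $t$ in the $n\ell$ observed slots. The means of these counts are at most $2\lambda n/\ell$ and differ by at most $\delta\lambda n/\ell$.

By (B4), with probability at least $1-2M\ell^{-3}\ge1/2$, every count is within $\sqrt{12\lambda n\log\ell/\ell}+2\log\ell$ of its mean. This implies the event
$$E=\Big\{\delta\max_{t,t'}|Z_t-Z_{t'}|\le\tfrac12\log\ell\Big\},$$
because $2(\sqrt{12}+2)/24+1/576<1/2$. The event $E$ depends only on the sample.

The posterior probability of $S$ is proportional to $\prod_{t\in S}(1+\delta)^{Z_t}$. On $E$, exchanging two tokens $t,t'$ changes this weight by a factor of at most $\sqrt\ell$. Therefore $\Pr(t\in S\mid\text{sample})\le\sqrt\ell\,\Pr(t'\in S\mid\text{sample})$. Averaging over $t'$ gives
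$$\Pr(t\in S\mid\text{sample})\le\sqrt\ell\,s/M=\sigma\lambda/\sqrt\ell\le1/2.\tag{7}$$

**Step 6: Conclusion.** Fix a sample in $E$ and the decoder's output $y$. If $|y|>s$, or if $\Gamma\le\ell^{-1/N}/(2N(1+\nu))$, then Step 2 or (5) gives regret at least $\ell^{-1/N}$. Otherwise, (6) and (7) give posterior expected regret at least
$$e^{-2\nu}\delta\,\Gamma/4\ge c\,\delta\,\ell^{-1/N}.$$
Outside $E$ the regret is nonnegative. Since $\Pr(E)\ge1/2$ and $\ell\asymp m$, the lemma follows. ∎

## Appendix E. Proof of Lemma 2

Notation in this appendix is local, and all constants are absolute.

**Step 1: Separate the scales.** Fix a $C^2$ function $\chi$ on $[0,\infty)$ that vanishes outside $[1/2,3]$, satisfies $0\le\chi(s)\le s$, and equals $s$ on $[1,2]$. Put $\chi_k(p)=2^{-k/2}\chi(2^kp)$.

For $0\le p'<p\le1$, choose $k\ge0$ with $2^kp\in[1,2)$. Then
$$\chi_k(p)-\chi_k(p')\ge2^{k/2}(p-p')\ge\sqrt p-\sqrt{p'}.$$
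As $\mathcal W$ is finite, only finitely many scales $0\le k\le\bar k$ are needed.

Let $g_k=(g_{ki})_{i\le n}$ be independent standard Gaussian vectors. Let $W$ maximize $\sum_{k,i}g_{ki}\chi_k(w(X_i))$ over $\mathcal W$, and put $p_i=W(X_i)$. By (B1), it suffices to prove
$$\mathbb E\sum_{k,i}g_{ki}\chi_k(p_i)\le C\sqrt{n\Lambda}.\tag{8}$$

**Step 2: Approximate $W$ using little information.** A *batch* from a distribution is a sequence of independent draws. Let $h(b)$ be the mutual information between $W$ and a batch of size $b$ from $W$. Then $h(1)\le\mathbb E\,\mathrm{KL}(W\|\mu)\le\Lambda$.

For each $t\ge0$, form a Markov chain
$$W\to B_t\to W_t\to B'_t.$$
Here $B_t$ is a batch of size $2^t$ from $W$, and $W_t$ is drawn from the posterior of $W$ given $B_t$. Finally, $B'_t$ is a batch of size $2^t$ from $W_t$. Given $W$, these chains are independent of each other and of the Gaussians.

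The pairs $(W,B_t)$, $(W_t,B_t)$ and $(W_t,B'_t)$ have the same law. Given $W_t$, the two batches are independent batches from $W_t$. Hence
$$I(W;B'_t)\le I(B_t;B'_t)=2h(2^t)-h(2^{t+1}).$$
After multiplication by $2^{-t}$, the right side telescopes, so $\sum_t2^{-t}I(W;B'_t)\le2\Lambda$. By (B3),
$$\sum_{t\ge0}2^{-t}I(W;B'_0,\dots,B'_t)\le4\Lambda.\tag{9}$$

**Step 3: Bound affine terms.** Fix $j\ge0$. Put $b_k=2^{k+j}$ and $\mathcal B_k=(B'_0,\dots,B'_{k+j})$. We claim that, for any functions $\alpha_{ki},\beta_{ki}$ of $\mathcal B_k$,
$$\mathbb E\sum_{k,i}g_{ki}(\alpha_{ki}+\beta_{ki}p_i)\le\Big(10\Lambda\sum_{k,i}\mathbb E\big[b_k(\alpha_{ki}+\beta_{ki}p_i)^2+\beta_{ki}^2p_i\big]\Big)^{1/2}.\tag{10}$$

Given $(\mathcal B_k,g_{\le k})$, draw a batch $E_k$ of size $b_k$ from the distribution $\mathbb E[W\mid\mathcal B_k,g_{\le k}]$. Let $\tilde p_{ki}$ be the fraction of this batch in $X_i$, and put $V_{ki}=\alpha_{ki}+\beta_{ki}\tilde p_{ki}$.

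The left side of (10) equals $\sum_k\mathbb E\langle g_k,V_k\rangle$. The binomial variance formula and conditional Jensen give
$$b_k\,\mathbb E\|V_k\|^2\le\sum_i\mathbb E\big[b_k(\alpha_{ki}+\beta_{ki}p_i)^2+\beta_{ki}^2p_i\big].$$

Let $J$ be one fresh draw from $W$. Jointly with $(\mathcal B_k,g_{\le k})$, each entry of $E_k$ has the law of $J$. Since $g_k$ is independent of $g_{<k}$, the chain rule and (B3) give
$$\begin{aligned}I(g_k;V_k)&\le I(g_k;\mathcal B_k\mid g_{<k})+I(g_k;E_k\mid\mathcal B_k,g_{<k})\\&\le I(W;\mathcal B_k)+b_k\,I(g_k;J\mid\mathcal B_k,g_{<k}).\end{aligned}$$
Apply the chain rule again, in the order $\mathcal B_0,g_0,\mathcal B_1,g_1,\dots$. It gives
$$\sum_kI(g_k;J\mid\mathcal B_k,g_{<k})\le I(J;W)\le\Lambda.$$
Together with (9), this yields $\sum_kI(g_k;V_k)/b_k\le5\Lambda$. Now (B3) and Cauchy–Schwarz over $k$ prove (10).

**Step 4: Control tangent approximations.** Fix $i$. For each $k$, put $s=2^kp_i$. Let $\hat s_j$ be $2^k$ times the fraction of $B'_{k+j}$ that lies in $X_i$. Suppressing the indices $k,i$, define
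$$e_j=\chi(\hat s_j)+\chi'(\hat s_j)(s-\hat s_j)-\chi(s),\qquad d_j=\chi'(\hat s_j)-\chi'(s).$$
Also set $e_{-1}=-\chi(s)$ and $d_{-1}=-\chi'(s)$. We claim that, for $j\ge-1$,
$$\sum_k\mathbb E\,e_j^2\le C4^{-j},\qquad\sum_k\mathbb E\,s\,d_j^2\le C2^{-j}.\tag{11}$$
For $j=-1$, this holds because at most three values of $k$ have $s\in[1/2,3]$.

Now let $j\ge0$, and let $\psi$ be the projection onto $[1/4,4]$. Then
$$|d_j|\le C|\psi(s)-\psi(\hat s_j)|,\qquad|e_j|\le C(1+s)|\psi(s)-\psi(\hat s_j)|^2.$$
The first bound follows from $\chi'=\chi'\circ\psi$. For the second there are three cases:

- If both points lie in $[1/4,4]$, use Taylor's theorem.
- If neither lies in $[1/2,3]$, then $e_j=0$.
- Otherwise their projections differ by at least $1/4$, and $|e_j|\le C(1+s)$.

It therefore suffices to prove, for $q=1,2$,
$$\sum_k\mathbb E\,(1+s)^2|\psi(s)-\psi(\hat s_j)|^{2q}\le C2^{-qj}.\tag{12}$$

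Define a symmetric cost by setting, for $z\ge z'\ge0$,
$$\kappa(z,z')=|\psi(z)-\psi(z')|^{2q}+z^2\,\mathbf 1[z\ge8,\ z'\le z/2].$$
Any nonnegative $z_0,z_1,z_2,z_3$ satisfy
$$(1+z_0)^2|\psi(z_0)-\psi(z_3)|^{2q}\le C\sum_{l=1}^3\kappa(z_{l-1},z_l).\tag{13}$$
For $z_0\le32$, this follows from the triangle inequality. For $z_0>32$, the left side vanishes unless $z_3<4$. In that case some step has $z_l\le z_{l-1}/2$. The first such step has $z_{l-1}\ge z_0/4>8$, so its cost is at least $z_0^2/16$.

Apply (13) to $2^k$ times the masses, or empirical fractions, of $X_i$ under $W$, $B_{k+j}$, $W_{k+j}$ and $B'_{k+j}$. Up to order, each consecutive pair has the law of $(s,s')$, where $2^js'$ is $\mathrm{Bin}(2^{k+j},p_i)$ given $p_i$. By (B4),
$$\mathbb E\big[|s'-s|^{2q'}\mid p_i\big]\le C2^{-q'j}(s+s^{q'})\qquad(q'=1,2,3).$$

If $s\le8$, then $\kappa(s,s')\le C|s'-s|^{2q}$. If $s>8$, the cost vanishes unless $|s'-s|\ge s/2$, and so $\kappa(s,s')\le C|s'-s|^6/s^4$. In both cases,
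$$\mathbb E[\kappa(s,s')\mid p_i]\le C2^{-qj}\min\{s,1/s\}.$$
For every value of $p_i$, the sum of $\min\{2^kp_i,1/(2^kp_i)\}$ over $k$ is at most $4$. This proves (12), and hence (11).

**Step 5: Sum the corrections.** For $j\ge-1$, put $T^j_{ki}=\chi_k(p_i)+2^{-k/2}e_j$. Then $T^{-1}_{ki}=0$, and (11) shows that $T^j_{ki}\to\chi_k(p_i)$ in $L^2$.

For $j\ge0$, the difference $T^j_{ki}-T^{j-1}_{ki}$ has the form $\alpha_{ki}+\beta_{ki}p_i$. Its coefficients are determined by $\hat s_j$ and, if $j\ge1$, by $\hat s_{j-1}$. They are therefore functions of $\mathcal B_k$. Moreover,
$$b_k(\alpha_{ki}+\beta_{ki}p_i)^2+\beta_{ki}^2p_i=2^j(e_j-e_{j-1})^2+s(d_j-d_{j-1})^2.$$
By (10) and (11),
$$\mathbb E\sum_{k,i}g_{ki}\big(T^j_{ki}-T^{j-1}_{ki}\big)\le C\sqrt{n\Lambda\,2^{-j}}.$$
Summing over $j\ge0$ proves (8). ∎

## Appendix F. Proof of Lemma 3

By monotone convergence, we may restrict $y$ to a finite set.

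**Decomposing one precision.** Fix an order $k$. Write $A=A_k(y)$, $X_i=A_k(x_i)$ and $\Omega=\bigcup_iX_i$. Define a distribution on $\Omega$ by
$$\mu(\omega)=\frac1n\sum_i\frac{\mathbf 1[\omega\in X_i]}{|X_i|}.$$
Split $A\cap\Omega$ into the set $A^+$ where $\mu(\omega)\ge m^{-4}/|A|$ and its complement $A^-$. Then $p_k(y,x_i)=f_i+v_i/\beta_i$, where
$$f_i=\frac{|A^+\cap X_i|}{|A|},\qquad v_i=\frac{|A^-\cap X_i|}{\max\{|A|,|X_i|\}},\qquad\beta_i=\min\Big\{1,\frac{|A|}{|X_i|}\Big\}.$$

**Frequent elements.** Let $w$ give mass $1/|A|$ to each element of $A^+$, and put its remaining mass on a new point $\star$. Then $f_i=w(X_i)$. The density of $w$ with respect to the equal mixture of $\mu$ and the point mass at $\star$ is at most $2m^4$. Lemma 2 gives
$$\mathcal G(\sqrt f)\le C\sqrt{n\log m}.\tag{14}$$

**Rare elements.** Let $\xi$ be a Cauchy variable of scale $1/2$. Its characteristic function gives
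$$\frac1{\max\{z,z'\}}=\frac{\mathbb E_\xi(z'/z)^{\mathrm i\xi}}{\sqrt{zz'}}\qquad(z,z'>0).$$
Put $Z_\omega=\sum_ig_i\mathbf 1[\omega\in X_i]\,|X_i|^{-1/2+\mathrm i\xi}$. By Hölder's inequality,
$$\sum_ig_iv_i\le\frac{\mathbb E_\xi\sum_{\omega\in A^-}|Z_\omega|}{\sqrt{|A|}}\le\frac{\big(\sum_{\omega\in A^-}\mu(\omega)^{1/3}\big)^{3/4}}{\sqrt{|A|}}\ \mathbb E_\xi\Big(\sum_{\omega\in\Omega}\frac{|Z_\omega|^4}{\mu(\omega)}\Big)^{1/4}.$$
The first factor is at most $1/m$, and the second does not depend on $y$. Since $\mathbb E_g|Z_\omega|^4\le3(n\mu(\omega))^2$,
$$\mathcal G(v)\le3^{1/4}\sqrt n/m.\tag{15}$$

**Lengths.** Sort the references by increasing length. For each $y$, the vectors $(\beta_i)_i$ and $(\mathrm{BP}(y,x_i))_i$ are nonincreasing, with entries in $[0,1]$. They are therefore convex combinations of indicators of initial segments. Doob's maximal inequality gives
$$\mathcal G(\beta),\ \mathcal G(\mathrm{BP})\le2\sqrt n.\tag{16}$$

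**Combining the terms.** The function $\phi$ is $m$-Lipschitz and satisfies $p\,\phi'(p)\le1$ almost everywhere. The function $z\mapsto\phi(z^2)$ is $2m^{1/2-1/N}$-Lipschitz on $[0,\infty)$.

Fix $i$, and use primes for the quantities belonging to a second output $y'$. Changing $f$, $v$ and $\beta$ one at a time gives
$$|\phi(p_k)-\phi(p'_k)|\le2m^{1/2-1/N}\big|\sqrt f-\sqrt{f'}\big|+\frac{m|v-v'|+|\beta-\beta'|}{\min\{\beta,\beta'\}}.$$
Also,
$$|u^{(m)}(y,x_i)-u^{(m)}(y',x_i)|\le|\mathrm{BP}-\mathrm{BP}'|+\min\{\mathrm{BP},\mathrm{BP}'\}\sum_k|\phi(p_k)-\phi(p'_k)|.$$
By (1) and (2), $\min\{\mathrm{BP},\mathrm{BP}'\}\le N\min\{\beta,\beta'\}$ at every order. This cancels the denominator above.

Apply (B1) with $d=3N+1$. The width of $u^{(m)}$ is at most
$$C\Big(\mathcal G(\mathrm{BP})+\sum_{k=1}^N\big[m^{1/2-1/N}\mathcal G(\sqrt f)+m\,\mathcal G(v)+\mathcal G(\beta)\big]\Big),$$
where $f,v,\beta$ are taken at order $k$. Bounds (14)–(16) complete the proof. ∎

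## Appendix G. Proof of Theorem 1

Put $m=m(n,L,K)$ and $\varepsilon=\varepsilon(n,L,K)$.

**Lower bound.** Lemma 1 applies because $m\le L$, $m^m\le K$ and $m\log m\le n$. Enlarging $\mathcal H_0$ to $\mathcal Y_L$ can only increase the regret.

**Upper bound.** We prove that
$$\mathbb E\sup_{y\in\mathcal H}|\hat u(y)-u_P(y)|\le C\varepsilon.\tag{17}$$
This suffices, since the regret of MBR decoding is at most twice the supremum.

Write $u=u^{(m)}+(u-u^{(m)})$. By Lemma 3 and (B2), the first part contributes at most $C\varepsilon$. For the second part, at least one constraint defining $m$ is an equality.

- If $m=L$, the second part vanishes on $\mathcal H$ by (3).
- If $m\log m=n$, it contributes at most $m^{-1/N}=\varepsilon$ by (3).
- If $m\log m=\log K$, it contributes at most $m^{-1/N}\sqrt{\log(2K)/(2n)}\le\varepsilon$ by (3) and (B2).

This proves (17). ∎

## Appendix H. Proofs of the Corollaries

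**Corollary 1.** Apply (17) first to the dataset and then, conditionally on the dataset, to the model samples. The triangle inequality gives the upper bound.

The model samples can be simulated from $|D|$ human samples. They can also be simulated from $n$ human samples: draw the $n$ dataset indices first, and assign a fresh human sample to each distinct index. Theorem 1 therefore gives both lower bounds, $c\,\varepsilon(|D|,L,K)$ and $c\,\varepsilon(n,L,K)$. ∎

**Corollary 2.** Draw $S$ as in Appendix D, and then draw $x_1,\dots,x_J$ independently from $P_S$. Take new tokens $\iota_1,\dots,\iota_J$, and let $P'$ be uniform on the strings $\iota_jx_j$.

The first-token distribution of $P'$ is known in advance. The answer to a path query depends on at most one $x_j$. Given $S$, the unqueried strings remain independent draws from $P_S$. The decoder can therefore be simulated, jointly with $S$, from $n$ ordinary samples of $P_S$.

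Let $u'$ be BLEU with the reference length increased by one in the brevity penalty. Then $u(y,\iota_jx_j)=u'(y,x_j)$ unless $\iota_j$ occurs in $y$. If $|y|\le\sqrt J$, this exception concerns at most a fraction $J^{-1/2}$ of the indices. If $|y|>\sqrt J$, the unigram precision bounds both utilities by $(m/\sqrt J)^{1/N}$.

Since $P_S$ has finite support, the empirical distribution of the $x_j$ converges to it in expected total variation. Thus
$$\mathbb E\sup_{y\in\mathcal Y}|u_{P'}(y)-u'_{P_S}(y)|\to0\qquad(J\to\infty).$$
Appendix D proves the lower bound for $u'$ as well. For large $J$, half of that bound transfers to $P'$. ∎

**Corollary 3.** The empirical mean of the vectors $\alpha'(x_i)$ is within $B/\sqrt n$ of its expectation, in expected norm. Hence $\mathbb E\sup_y|\hat u(y)-u_P(y)|\le2\eta+B/\sqrt n$ for every $P$.

Theorem 1 with $L=K=\infty$ now gives, for all large $n$,
$$c\,(\log n/n)^{1/N}\le4\eta+2B/\sqrt n.$$
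Choose $n\asymp\eta^{-N}\log(1/\eta)$ so that the left side is at least $8\eta$. Then $B\ge2\eta\sqrt n$, which is the claimed bound. ∎
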